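# AN INTERIOR-POINT MAPPING WITH CONVERGENT TRAJECTORIES FOR MONOTONE MIXED COMPLEMENTARITY PROBLEMS OVER PROPER CONES

Claude

*Autonomous unpublished manuscript*

For every proper cone in \(R^n\) we construct a real-analytic substitute for the Hadamard product. Under the monotonicity and free-variable assumptions of Monteiro and Pang, the resulting interior-point mapping of a continuous mixed complementarity problem is a homeomorphism, and along the trajectory through each strictly feasible point the conic variables converge to those of a solution. Under a stronger monotonicity condition, satisfied by standard monotone problems and conic linear programs, convergence holds from every interior starting point whenever a solution exists. For \(n\ge2\), we also determine all pairs of open convex sets on which such a homeomorphism theorem is possible.

**1. Introduction.** Two questions underlie every path-following method for a complementarity problem: whether the interior of the domain is filled by well-defined trajectories, and whether these trajectories end at a solution. This paper treats both questions for monotone problems over an arbitrary proper cone, with data that are only continuous.

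Let \(K\subset R^n\) be a proper cone (closed, convex, pointed, with nonempty interior) and let \(K^*\) be its dual. Given a continuous \(H:K\times K^*\times R^m\to R^{n+m}\), we seek a triple \(p=(x,y,z)\) with

\[
H(x,y,z)=0,\qquad x\in K,\quad y\in K^*,\quad \langle x,y\rangle=0. \tag{1}
\]

Three examples will be kept in view.

(E1) The standard problem: \(H(x,y)=y-f(x)\), with \(f:K\to R^n\) continuous and monotone.

(E2) A primal-dual pair of conic linear programs: \(H(x,y,z)=(Ax-d,\ A^Tz+y-c)\), with \(A\) of full row rank.

(E3) The problem of a maximal monotone operator: \(H(x,y)=x-y-N(x+y)\), with \(N:R^n\to R^n\) nonexpansive. By Minty (1962), the zero sets in \(R^{2n}\) of such mappings are exactly the graphs of maximal monotone operators.

Put \(D=\operatorname{int}K\times\operatorname{int}K^*\times R^m\) and \(H_{++}=H(D)\). A mapping \(\Phi:\operatorname{int}K\times\operatorname{int}K^*\to\operatorname{int}K^*\), chosen independently of \(H\), defines the interior-point mapping

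\[
G(x,y,z)=\begin{pmatrix}\Phi(x,y)\\ H(x,y,z)\end{pmatrix}. \tag{2}
\]

For \(K=R^n_+\) and \(\Phi\) the Hadamard product, Monteiro and Pang (1996) proved that \(G\) is a homeomorphism of \(D\) onto \(R^n_{++}\times H_{++}\). They assumed that each level set of \(H\) is monotone in \((x,y)\), together with two conditions on the free variable \(z\). The trajectory issuing from a point \(q\in D\) is then given by

\[
G(p(t))=t\,G(q),\qquad 0<t\le 1, \tag{3}
\]

provided the right side stays in the range of \(G\). Its accumulation points as \(t\downarrow0\) solve (1).

This theory has two limitations. The first is the cone. Extensions to semidefinite and symmetric cones were obtained by Monteiro and Pang (1998), Monteiro and Zanjácomo (2000), and Yoshise (2006). They use the algebra of the cone and give homeomorphisms on a part of \(D\), such as the part where the Jordan product of \(x\) and \(y\) lies in \(\operatorname{int}K\). For linear problems, Chua (2006) defined semidefinite weighted centers that fill the strictly feasible set, and Chua (2011) extended the target map to general cones through barriers attached to chains of faces. The latter is the closest predecessor of this paper. To our knowledge, neither a smooth mapping nor the nonlinear homeomorphism theorem has been available for a general cone.

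The second limitation is that the trajectories need not converge. Convergence has been proved under strict complementarity or for data with algebraic structure (e.g., McLinden 1980, Kojima et al. 1991, Halická et al. 2002). Badly behaved central paths appear in Gilbert et al. (2005) and Bolte and Pauwels (2022). In §3 we give a divergent central path over \(R^2_+\) that meets all the assumptions of Monteiro and Pang.

Our main result, Theorem 3, removes both limitations with one mapping. For every proper cone we construct a real-analytic \(\Phi\) such that, under the assumptions of Monteiro and Pang, \(G\) is a homeomorphism of all of \(D\) onto \(\operatorname{int}K^*\times H_{++}\), and the \((x,y)\)-part of every strictly feasible trajectory converges. Under a stronger monotonicity condition, which covers (E1)–(E3), convergence holds from every \(q\in D\) as soon as (1) has a solution. In that case strict feasibility is not needed and the solution set may be unbounded. In both cases the limit depends continuously on \(q\). The convergence statement appears to be new even for the orthant. We make no claim about the number of steps needed to follow the trajectories.

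Two further results complete the picture. Theorem 2 gives a second analytic \(\Phi\) on every proper cone. It keeps the scaling laws of the Hadamard product and the central path of the universal barrier, and for that reason it cannot guarantee convergence. Theorem 4 finds the exact scope of the homeomorphism theorem. For \(n\ge2\), the sets \(\operatorname{int}K\) and \(\operatorname{int}K^*\) can be replaced by open convex sets \(U\) and \(V\) if and only if their recession cones satisfy \((\operatorname{rec}U)^*\subseteq\operatorname{rec}V\). The same inclusion characterizes when maximal monotone operators remain maximal with respect to \(U\times V\).

The topological argument in §2 is that of Monteiro and Pang (1996), put in abstract form. Taking gradient graphs of weighted barriers as level sets follows linear programming and Chua (2006, 2011). The way a limit is selected in §4 is that of Tikhonov regularization (Browder 1966); related convergent paths are studied by Iusem et al. (1999) and Zhao and Li (2001). The new step is to place the regularization inside both cones, so that \(H\) is left unchanged and the regularized complementarity conditions partition \(\operatorname{int}K\times\operatorname{int}K^*\).

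**2. A general framework.** In this section \(U\) and \(V\) are nonempty open convex subsets of \(R^n\), and \(D=U\times V\times R^m\). The mapping \(H:\operatorname{cl}D\to R^{n+m}\) is continuous, and \(H_{++}=H(D)\). We write \(p=(x,y,z)\), \(p'=(x',y',z')\), and so on. The Euclidean norm is \(|\cdot|\).

DEFINITION 1. We consider the following conditions on \(H\).

(A1) If \(p,p'\in D\) and \(H(p)=H(p')\), then \(\langle x-x',y-y'\rangle\ge0\).

(A2) \(H(x,y,\cdot)\) is injective for each \((x,y)\in U\times V\).

(A3) If \(p_k\in D\) and the sequences \((x_k,y_k)\) and \(H(p_k)\) are bounded, then so is \(z_k\).

(A1′) There is a continuous \(h:\operatorname{cl}D\to R^{n+m}\) such that, for all \(p,p'\in\operatorname{cl}D\),

\[
\kappa(p,p')\equiv\langle x-x',y-y'\rangle-\langle H(p)-H(p'),\,h(p)-h(p')\rangle\ \ge\ 0. \tag{4}
\]

Conditions (A1)–(A3) are the \((x,y)\)-monotonicity, \(z\)-injectiveness and \(z\)-boundedness of Monteiro and Pang (1996). Condition (A1′) implies (A1). It is their stronger monotonicity assumption with its additive term set to zero.

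Examples (E1)–(E3) satisfy (A1′), (A2) and (A3). In (E1) take \(h=x\), and in (E2) take \(h=(-z,x)\). In (E3) take \(h=(y-x)/2\) and square the inequality \(|\Delta x-\Delta y-\Delta H|\le|\Delta x+\Delta y|\).

The next definition isolates what is required of \(\Phi\).

DEFINITION 2. Let \(W\subseteq R^n\) be open and connected. A continuous \(\Phi:U\times V\to W\) is a *product* with weight set \(W\) if the following hold.

(P1) Distinct points with \(\Phi(x,y)=\Phi(x',y')\) satisfy \(\langle x-x',y-y'\rangle<0\).

(P2) Suppose that \(\Phi(x_k,y_k)\) converges in \(W\), that \((x_k',y_k')\) converges in \(U\times V\), and that \(\langle x_k-x_k',y_k-y_k'\rangle\) is bounded below. Then \((x_k,y_k)\) has a subsequence converging in \(U\times V\).

A product is *regular* if it is real-analytic and every nonzero \((dx,dy)\) in the kernel of its Jacobian, at any point, satisfies \(\langle dx,dy\rangle<0\).

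THEOREM 1. *Let \(\Phi\) be a product and let \(H\) satisfy (A1)–(A3). Then \(H_{++}\) is open, and \(G=(\Phi,H)\) maps \(D\) homeomorphically onto \(W\times H_{++}\).*

PROOF. If \(G(p)=G(p')\), then (A1) and (P1) give \((x,y)=(x',y')\), and (A2) gives \(z=z'\). By invariance of domain, \(G\) is an open mapping on \(D\), and hence so is \(H\). Since \(W\times H_{++}\) is connected, it remains to show that \(G(D)\) is closed in it.

Let \(G(p_k)\to(w,H(p'))\) with \(w\in W\) and \(p'\in D\). Since \(H\) is open, for large \(k\) we can choose \(p_k'\) with \(H(p_k')=H(p_k)\) and \(p_k'\to p'\). By (A1), \(\langle x_k-x_k',y_k-y_k'\rangle\ge0\). By (P2) and (A3), a subsequence of \(p_k\) converges to some \(p\in D\), and \(G(p)=(w,H(p'))\). □

COROLLARY 1. *Suppose also that \(\Phi\) is regular and \(H\) is continuously differentiable on \(D\). Assume that at each point \(\nabla_zH\) is injective and each \((dx,dy,dz)\) in the kernel of \(\nabla H\) satisfies \(\langle dx,dy\rangle\ge0\). Then \(\nabla G\) is nonsingular on \(D\), and \(G\) is a diffeomorphism onto \(W\times H_{++}\).*

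PROOF. By regularity, a vector in the kernel of \(\nabla G\) has \((dx,dy)=0\). Then \(dz=0\). □

LEMMA 1. *Suppose that \(U\times V\) carries a product and that \(H\) satisfies (A1′), (A2) and (A3). Let \(q\in D\) and \(q'\in\operatorname{cl}D\). For \(t\in(0,1]\), put \(r^t=tH(q)+(1-t)H(q')\), and let \((x^t,y^t)\) be the \((x,y)\)-part of \(tq+(1-t)q'\). Then \(r^t\in H_{++}\), and every \(p\in D\) with \(H(p)=r^t\) satisfies*

\[
\langle x-x^t,y-y^t\rangle\ge-t(1-t)\,\kappa(q,q'). \tag{5}
\]

*In particular, \(H_{++}\) is convex.*

PROOF. When \(H(p)=r^t\), the terms containing \(h(p)\) cancel in the left side below, and expansion gives

\[
t\kappa(p,q)+(1-t)\kappa(p,q')=\langle x-x^t,y-y^t\rangle+t(1-t)\kappa(q,q').
\]

This proves (5).

The set \(T=\{t\in(0,1]:r^t\in H_{++}\}\) contains \(1\) and is open in \((0,1]\). Let \(t_k\in T\) tend to \(t>0\). Fix \(w\in W\) and put \(p_k=G^{-1}(w,r^{t_k})\). Since \((x^t,y^t)\in U\times V\), it follows from (5), (P2) and (A3) that a subsequence of \(p_k\) converges in \(D\). Hence \(t\in T\), and so \(T=(0,1]\). □

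**3. The homogeneous case.** In this section and the next, \(U=\operatorname{int}K\) and \(V=W=\operatorname{int}K^*\). The symbol \(\preceq\) denotes the order of \(K\) for primal vectors and the order of \(K^*\) for dual vectors. By compactness, for each compact \(E\subset U\times V\) there is \(\gamma>0\) such that

\[
\langle x,y'\rangle+\langle x',y\rangle\ge\gamma(|x|+|y|)\quad\text{for all }(x,y)\in K\times K^*,\ (x',y')\in E. \tag{6}
\]

In particular, \(0\preceq s\preceq y\) implies \(|s|\le C|y|\), where \(C\) depends only on the cone.

We use the characteristic function of \(K\) and its negative gradient:

\[
\varphi(x)=\int_{K^*}e^{-\langle s,x\rangle}ds,\qquad b(x)=-\nabla\varphi(x)=\int_{K^*}s\,e^{-\langle s,x\rangle}ds,\qquad x\in\operatorname{int}K.
\]

The function \(\varphi\) is positive, analytic, log-convex and homogeneous of degree \(-n\). It tends to \(\infty\) at every boundary point of \(K\) (Faraut and Korányi 1994, §I.3). The function \(\varphi^{-1/n}\) is concave, because it is positive, homogeneous of degree one and quasiconcave.

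The integral shows that \(b\) takes values in \(\operatorname{int}K^*\) and *reverses order*: \(x\preceq x'\) implies \(b(x')\preceq b(x)\). Euler's identity and the gradient inequality give

\[
\langle x,b(x)\rangle=n\varphi(x),\qquad (n+1)\varphi(x)\le\varphi(a)+\langle a,b(x)\rangle\qquad(a,x\in\operatorname{int}K). \tag{7}
\]

Finally, \(F=\log\varphi\) is, up to normalization, the universal barrier of \(K\) (Güler 1996). Its central path is defined by \(y=-\mu\nabla F(x)\) for \(\mu>0\).

THEOREM 2. *Let \(K\) be a proper cone and \(e\in\operatorname{int}K\). There is a regular product \((x,y)\mapsto x\circ y\) on \(\operatorname{int}K\times\operatorname{int}K^*\), with weight set \(\operatorname{int}K^*\), such that for all \(\lambda,\mu>0\):*

(a) *\(e\circ y=y\), \(\ (\lambda x)\circ(\mu y)=\lambda\mu\,(x\circ y)\), and \(\langle e,x\circ y\rangle=\langle x,y\rangle\);*

(b) *\(x\circ y=-\mu\nabla F(e)\) if and only if \(y=-\mu\nabla F(x)\).*

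PROOF. Let \(\sigma\) be Lebesgue measure on \(B=\{s\in K^*:\langle s,e\rangle=1\}\), or the unit mass if \(n=1\). For \(\theta\in R^n\) define

\[
\varphi_\theta(x)=\int_B\frac{\exp\langle\theta,s\rangle}{\langle s,x\rangle^{n}}\,d\sigma(s),\qquad
M(x,\theta)=\int_B\frac{s\,\exp\langle\theta,s\rangle}{\langle s,x\rangle^{n+1}}\,d\sigma(s)=-\frac1n\nabla\varphi_\theta(x).
\]

By polar coordinates, \(\varphi_0\) is a positive multiple of \(\varphi\).

We first show that \(M(x,\cdot)\) is a bijection of \(R^n\) onto \(\operatorname{int}K^*\). The argument is the usual one for the mean of an exponential family (Barndorff-Nielsen 1978). The mapping takes values in \(\operatorname{int}K^*\), and it is the gradient of

\[
Z(\theta)=\int_B\exp\langle\theta,s\rangle\,\langle s,x\rangle^{-n-1}d\sigma(s),
\]

whose Hessian is positive definite. Let \(y\in\operatorname{int}K^*\) and \(d\ne0\). If \(\langle d,s\rangle>0\) for some \(s\in B\), then \(Z(\lambda d)\) grows exponentially as \(\lambda\to\infty\). Otherwise \(-d\in K\) and \(-\langle d,y\rangle>0\). Thus the strictly convex function \(Z-\langle\cdot,y\rangle\) tends to \(\infty\) along every ray from the origin. It therefore has a unique critical point \(\theta(x,y)\), which is analytic in \((x,y)\) by the implicit function theorem.

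Define \(x\circ y\) to be the positive multiple \(w\) of \(M(e,\theta(x,y))\) with \(\langle e,w\rangle=\langle x,y\rangle\). We have \(M(x,\theta+\lambda e)=\exp(\lambda)M(x,\theta)\). So for each \(x\), the rays of \(\operatorname{int}K^*\) correspond bijectively to the classes of \(\theta\) modulo \(Re\). Consequently

\[
x\circ y=w\iff y=-\frac{\langle e,w\rangle}{n}\nabla\log\varphi_\theta(x),\quad\text{where }\theta=\theta(e,w). \tag{8}
\]

Statements (a) and (b) follow from (8).

The Hessian of \(\log\varphi_\theta\) is the sum of a covariance matrix and an average of the matrices \(n\,ss^T/\langle s,x\rangle^2\), taken with a positive density on \(B\). It is therefore positive definite. Together with (8), this gives (P1) and regularity.

Consider sequences as in (P2), and put \(w_k=x_k\circ y_k\). The numbers \(\langle x_k,y_k\rangle=\langle e,w_k\rangle\) are bounded, so \((x_k,y_k)\) is bounded by (6). Since \(\theta(e,w_k)\) is bounded, (8) gives \(y_k\succeq-c\nabla F(x_k)\) for some \(c>0\). Convexity of \(F\) then yields \(F(x_k)\le F(e)+\langle e,y_k\rangle/c\). Hence a subsequence of \(x_k\) converges in \(\operatorname{int}K\). By (8), the corresponding \(y_k\) converge in \(\operatorname{int}K^*\). □

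For \(K=R_+\) and \(e=1\), the product is \(xy\). Applying it to each factor of \(R^n_+\) gives the Hadamard product. The following example shows that convergence cannot be guaranteed as long as the central path is one of the trajectories.

EXAMPLE. Let \(K=R_+^2\) and \(g(\tau)=1+\frac1{10}\sin\log\tau\). For \(0<\tau\le1\), put

\[
x(\tau)=(1/g(\tau),\ \tau),\qquad y(\tau)=(\tau^2g(\tau),\ \tau).
\]

For \(\tau'<\tau\) we have \(\min\{2,\log(\tau/\tau')\}\le3(\tau-\tau')/\tau\). Therefore

\[
|x_1(\tau)-x_1(\tau')|\le\frac{10}{27}\,\frac{\tau-\tau'}{\tau},\qquad |y_1(\tau)-y_1(\tau')|\le\frac{23}{10}\,\tau(\tau-\tau').
\]

It follows that \(\langle x(\tau)-x(\tau'),y(\tau)-y(\tau')\rangle\ge\frac4{27}(\tau-\tau')^2\). The curve is thus contained in a maximal monotone graph, that is, in the zero set of an \(H\) of type (E3). Since \(x_i(\tau)y_i(\tau)=\tau^2\) for \(i=1,2\), the curve is the central path of this strictly feasible problem. It has no limit as \(\tau\downarrow0\).

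**4. A product with convergent trajectories.** Choose bases \(a_1,\dots,a_n\in K^*\) and \(c_1,\dots,c_n\in K\) of \(R^n\), and put

\[
u(x)=-\sum_{i=1}^n\exp(-\langle a_i,x\rangle),\qquad v(y)=-\sum_{i=1}^n\exp(-\langle c_i,y\rangle).
\]

Both functions have negative definite Hessians on \(R^n\). The mapping \(\nabla u\) takes values in \(K^*\) and reverses order, and \(\nabla v\) takes values in \(K\setminus\{0\}\). Moreover, \(\langle x,\nabla u(x)\rangle\le n\) and \(\langle y,\nabla v(y)\rangle\le n\).

Let \(\rho=\varphi_*^{-1/n}\), where \(\varphi_*\) is the characteristic function of \(K^*\). On \(\operatorname{int}K^*\), the function \(\rho\) is positive, analytic, nondecreasing and homogeneous of degree one. It tends to zero at the boundary, and so \(\rho(s)\le C|s|\). For \(w\in\operatorname{int}K^*\) and \(\xi\in K\), define

\[
\varepsilon(w)=\sqrt{\rho(w)\,|w|},\qquad \ell_w(\xi)=2\sqrt{|w|\,\langle w,\xi\rangle}.
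\]

Both are homogeneous of degree one in \(w\), and \(\ell_w\) is concave.

The level set \(\Phi^{-1}(w)\) will consist of the pairs \((x,y)\) satisfying, for some \(\xi\in\operatorname{int}K\),

\[
y=\nabla\ell_w(\xi)+\varepsilon\nabla u(\xi)+b(\xi/\varepsilon^2),\qquad x=\xi+\varepsilon\nabla v(y),\qquad \varepsilon=\varepsilon(w). \tag{9}
\]

The term \(\nabla\ell_w\) carries the weight, and the term \(b\) keeps \(\xi\) in the interior. The terms \(\varepsilon\nabla u\) and \(\varepsilon\nabla v\) are regularizations that point into the cones. The barrier contributes only \(O(\varepsilon^2)\) to \(\langle x,y\rangle\), so the limit is decided by the other terms. Order reversal reduces (9) to one monotone scalar equation.

LEMMA 2. *For each \((x,y)\in\operatorname{int}K\times\operatorname{int}K^*\), system (9) has exactly one solution \((w,\xi)\in\operatorname{int}K^*\times\operatorname{int}K\). This solution is analytic in \((x,y)\).*

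PROOF. For fixed \(\xi\in\operatorname{int}K\), the mapping \(w\mapsto s=\nabla\ell_w(\xi)=w\sqrt{|w|/\langle w,\xi\rangle}\) is a bijection of \(\operatorname{int}K^*\), and

\[
w=s\sqrt{\langle s,\xi\rangle/|s|},\qquad \varepsilon(w)^2=\rho(s)\langle s,\xi\rangle. \tag{10}
\]

Regard \(\varepsilon>0\) as an unknown and put

\[
\xi(\varepsilon)=x-\varepsilon\nabla v(y),\qquad s(\varepsilon)=y-\varepsilon\nabla u(\xi(\varepsilon))-b(\xi(\varepsilon)/\varepsilon^2).
\]

Let \(I\) be the open set of \(\varepsilon>0\) with \(\xi(\varepsilon)\in\operatorname{int}K\) and \(s(\varepsilon)\in\operatorname{int}K^*\). By (10), the solutions of (9) correspond bijectively to the roots in \(I\) of

\[
\varepsilon^2-\rho(s(\varepsilon))\,\langle s(\varepsilon),\xi(\varepsilon)\rangle=0. \tag{11}
\]

While \(\xi(\varepsilon)\) remains in \(\operatorname{int}K\), both \(\xi(\varepsilon)\) and \(\xi(\varepsilon)/\varepsilon^2\) decrease in the order of \(K\). Since \(\nabla u\) and \(b\) reverse order, \(s(\varepsilon)\) decreases in the order of \(K^*\). As \(\varepsilon\downarrow0\) we have \((\xi(\varepsilon),s(\varepsilon))\to(x,y)\), because \(b\) is homogeneous of degree \(-n-1\). Also \(\xi(\varepsilon)\notin K\) for large \(\varepsilon\). Hence \(I=(0,\bar\varepsilon)\) with \(0<\bar\varepsilon<\infty\).

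On \(I\) we have \(b(\xi(\varepsilon)/\varepsilon^2)\preceq y\), so \(\varphi(\xi(\varepsilon)/\varepsilon^2)\) is bounded by (7). Thus \(\xi(\bar\varepsilon)\in\operatorname{int}K\), and \(s(\bar\varepsilon)\) must lie on the boundary of \(K^*\).

The left side of (11) therefore tends to \(-\rho(y)\langle x,y\rangle<0\) at the left end of \(I\), and to \(\bar\varepsilon^2>0\) at the right end. Its derivative is at least \(2\varepsilon\), since the subtracted term is nonincreasing. So there is exactly one root, and the implicit function theorem gives analyticity. □

We define \(\Phi(x,y)\) to be the vector \(w\) of Lemma 2. The next lemma shows that \(\Phi\) detects complementarity, and supplies the bound needed along trajectories.

LEMMA 3. *Let \(w=\Phi(x,y)\), and let \(\xi\) and \(\varepsilon\) be as in (9). For every \(a\in\operatorname{int}K\),*

\[
\varphi(\xi/\varepsilon^2)\le\varphi(a)+\langle a,y\rangle,\qquad
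\langle\xi,b(\xi/\varepsilon^2)\rangle\le\varepsilon^2\big(\varphi(a)+\langle a,y\rangle\big). \tag{12}
\]

*Moreover, the following statements hold for sequences in \(\operatorname{int}K\times\operatorname{int}K^*\).*

(a) *If \((x_k,y_k)\) is bounded, then \(\Phi(x_k,y_k)\to0\) if and only if \(\langle x_k,y_k\rangle\to0\).*

(b) *Let \(t_k\in(0,1]\) and let \(\Phi(x_k,y_k)/t_k\) be bounded. Suppose that \((x_k',y_k')\) converges in \(\operatorname{int}K\times\operatorname{int}K^*\) and that, for some constant \(C_0\),*

\[
\langle x_k,y_k'\rangle+\langle x_k',y_k\rangle\le\langle x_k,y_k\rangle/t_k+C_0. \tag{13}
\]

*Then \((x_k,y_k)\) is bounded.*

PROOF. Since \(b(\xi/\varepsilon^2)\preceq y\), the inequalities (12) follow from (7). Since \(\xi\preceq x\), we have \(\langle\xi,\nabla\ell_w(\xi)\rangle=\sqrt{|w|\langle w,\xi\rangle}\le|w||x|^{1/2}\). Writing \(\langle x,y\rangle=\langle\xi,y\rangle+\varepsilon\langle\nabla v(y),y\rangle\) and using (9), we obtain

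\[
\langle x,y\rangle\le|w|\,|x|^{1/2}+2n\varepsilon+\varepsilon^2\big(\varphi(a)+\langle a,y\rangle\big). \tag{14}
\]

Because \(\varepsilon=O(|w|)\), this gives one implication in (a). For the other, (10) and \(0\preceq s\preceq y\) give \(|w|^2=|s|\langle s,\xi\rangle\le C|y|\langle x,y\rangle\).

For (b), choose \(L\) such that \(|w|\) and \(\varepsilon\) are at most \(Lt_k\) at the \(k\)th point. Take \(\gamma\) from (6), and choose \(a\in\operatorname{int}K\) with \(L^2|a|\le\gamma/2\). Then (13) and (14) give

\[
\gamma(|x_k|+|y_k|)\le L|x_k|^{1/2}+2nL+L^2\varphi(a)+\tfrac{\gamma}{2}|y_k|+C_0,
\]

which bounds \((x_k,y_k)\). □

LEMMA 4. *The mapping \(\Phi\) is a regular product with weight set \(\operatorname{int}K^*\).*

PROOF. For fixed \(w\), the right side of the first equation in (9) has a negative definite Jacobian in \(\xi\) on \(\operatorname{int}K\). Distinct points with weight \(w\) have \(\xi\ne\xi'\), and so

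\[
\langle x-x',y-y'\rangle=\langle\xi-\xi',y-y'\rangle+\varepsilon\langle\nabla v(y)-\nabla v(y'),y-y'\rangle<0 .
\]

This is (P1). Differentiating (9) in a direction with \(dw=0\) gives

\[
\langle dx,dy\rangle=\langle d\xi,dy\rangle+\varepsilon\langle\nabla^2v(y)\,dy,dy\rangle .
\]

This is negative unless \(d\xi=0\), in which case \(dx=dy=0\). Hence \(\Phi\) meets the regularity condition.

Sequences as in (P2) satisfy (13) with \(t_k=1\), so \((x_k,y_k)\) is bounded. Then \(\xi_k\) is bounded, and so is \(\varphi(\xi_k/\varepsilon_k^2)\), by (12). Since \(\varepsilon_k\) has a positive limit, a subsequence of \(\xi_k\) converges in \(\operatorname{int}K\). By (9), the corresponding \((x_k,y_k)\) converge in \(\operatorname{int}K\times\operatorname{int}K^*\). □

We can now prove the main result.

THEOREM 3. *Let \(K\) be a proper cone and let \(\Phi\) be the real-analytic product defined by (9). Let \(H:K\times K^*\times R^m\to R^{n+m}\) be continuous and satisfy (A1)–(A3). Then \(G=(\Phi,H)\) maps \(D\) homeomorphically onto \(\operatorname{int}K^*\times H_{++}\).*

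*Suppose further that one of the following holds:*

(i) *the set \(Q=\{p\in D:H(p)=0\}\) is nonempty; or*

(ii) *\(H\) satisfies (A1′) and problem (1) has a solution, in which case we put \(Q=D\).*

*Then:*

(a) *the trajectory \(p(t,q)=G^{-1}(tG(q))\) is defined for all \((t,q)\in(0,1]\times Q\);*

(b) *for each \(q\in Q\) it is bounded, and all its accumulation points as \(t\downarrow0\) solve (1);*

(c) *its \((x,y)\)-part extends continuously to \([0,1]\times Q\); in particular, this part converges as \(t\downarrow0\).*

PROOF. The first assertion follows from Theorem 1 and Lemma 4. Statement (a) is immediate in case (i). In case (ii) it follows from Lemma 1, with \(q'\) a solution of (1).

Let \(S\) be the set of solutions of (1) that lie in \(\operatorname{cl}Q\). In case (i), set \(h=0\). Then in both cases (4) holds for all \(p,p'\in\operatorname{cl}Q\).

Take any \(t_k\in(0,1]\) with \(t_k\to0\), and any \(q_k=(x_k',y_k',z_k')\in Q\) with \(q_k\to q\in Q\). Put

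\[
p_k=p(t_k,q_k),\qquad (w_k,r_k)=G(q_k)\to(w,r)=G(q),\qquad \varepsilon_k=\varepsilon(w_k).
\]

Thus \(p_k\in Q\), \(\Phi(x_k,y_k)=t_kw_k\), and \(H(p_k)=t_kr_k\).

We first verify (13). In case (i), it follows from \(\langle x_k-x_k',y_k-y_k'\rangle\ge0\) and \(t_k\le1\). In case (ii), fix a solution \(p^*\) and apply (5) to the pair \(q_k,p^*\) with \(t=t_k\). This gives

\[
\langle x_k,y^t\rangle+\langle x^t,y_k\rangle\le\langle x_k,y_k\rangle+\langle x^t,y^t\rangle+t_k\,\kappa(q_k,p^*).
\]

Here \(x^t\succeq t_kx_k'\) and \(y^t\succeq t_ky_k'\). Also \(\langle x^t,y^t\rangle=O(t_k)\), because \(\langle x^*,y^*\rangle=0\). Division by \(t_k\) yields (13).

By Lemma 3(b) and (A3), the sequence \(p_k\) is bounded. By Lemma 3(a), each of its accumulation points belongs to \(S\). This proves (b).

Let \(\bar p\) be such an accumulation point, and pass to a subsequence converging to it. For the weight \(t_kw_k\), system (9) reads

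\[
y_k=t_k\nabla\ell_{w_k}(\xi_k)+t_k\varepsilon_k\nabla u(\xi_k)+b_k,\qquad x_k=\xi_k+t_k\varepsilon_k\nabla v(y_k),
\]

where \(b_k=b(\xi_k/(t_k\varepsilon_k)^2)\in K^*\). In particular, \(\xi_k\to\bar x\). For an arbitrary \(p^*\in S\), inequality (4) gives

\[
\begin{aligned}
t_k\langle r_k,h(p_k)-h(p^*)\rangle&\le\langle x_k-x^*,y_k-y^*\rangle\\
&=t_k\langle\nabla\ell_{w_k}(\xi_k)+\varepsilon_k\nabla u(\xi_k),\ \xi_k-x^*\rangle\\
&\quad+t_k\varepsilon_k\langle\nabla v(y_k),\ y_k-y^*\rangle+\langle\xi_k-x^*,\ b_k-y^*\rangle .
\end{aligned}
\]

Since \(p^*\) solves (1), the last term is at most \(\langle\xi_k,b_k\rangle\), which is \(O(t_k^2)\) by (12). By concavity,

\[
\langle\nabla\ell_{w_k}(\xi_k),\xi_k-x^*\rangle\le\ell_{w_k}(\xi_k)-\ell_{w_k}(x^*).
\]

Dividing by \(t_k\) and passing to the limit, we get

\[
\langle r,h(\bar p)-h(p^*)\rangle\le\ell_w(\bar x)-\ell_w(x^*)+\varepsilon(w)\big[\langle\nabla u(\bar x),\bar x-x^*\rangle+\langle\nabla v(\bar y),\bar y-y^*\rangle\big]. \tag{15}
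\]

Define

\[
\Theta_q(p)=\ell_w(x)+\varepsilon(w)\big(u(x)+v(y)\big)-\langle r,h(p)\rangle .
\]

The functions \(u\) and \(v\) are strictly concave on all of \(R^n\). Hence (15) gives \(\Theta_q(\bar p)\ge\Theta_q(p^*)\), with strict inequality unless \((x^*,y^*)=(\bar x,\bar y)\). So \(\bar p\) maximizes \(\Theta_q\) over \(S\), and all maximizers have the same \((x,y)\)-part. Denote this part by \(\pi(q)\); it depends only on \(q\).

We have shown that \((x_k,y_k)\to\pi(q)\) whenever \(t_k>0\) and \((t_k,q_k)\to(0,q)\). To see that \(\pi\) is continuous, let \(q_k\to q\) in \(Q\). Choose \(t_k\in(0,1/k)\) so that the \((x,y)\)-part of \(p(t_k,q_k)\) is within \(1/k\) of \(\pi(q_k)\). Then \(\pi(q_k)\to\pi(q)\). This proves (c). □

COROLLARY 2. *Let \(K\) be a proper cone, let \(H\) be of type (E1), (E2) or (E3), and let \(q\in D\) be arbitrary. With \(\Phi\) defined by (9), problem (1) has a solution if and only if the trajectory (3) exists on \((0,1]\) and converges as \(t\downarrow0\). Its limit is then a solution.*

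PROOF. If a solution exists, apply Theorem 3(ii). In (E2), convergence of \(y\) implies convergence of \(z\), since \(A^T\) is injective. Conversely, a limit of the trajectory solves (1) by Lemma 3(a). □

Theorem 3(c) also covers inexact path following. In case (ii), suppose that \(t_k\downarrow0\) and \(G(p_k)=t_kG(q)+o(t_k)\). Then \(p_k=p(t_k,q_k)\) for large \(k\), with \(q_k\to q\), and so \((x_k,y_k)\) converges to \(\pi(q)\). Under the additional assumptions of Corollary 1, the curves \(\tau\mapsto p(e^{-\tau},q)\) are the orbits of the continuous Newton method \(\dot p=-\nabla G(p)^{-1}G(p)\).

REMARK. The characteristic functions can be avoided. Let \(F\) be any \(\nu\)-logarithmically homogeneous self-concordant barrier for \(K\), with dual barrier \(F_*\). Take \(\varphi=\exp F\) and \(\rho=\exp(-F_*/\nu)\). For \(d\in K\) one has \(\langle\nabla^2F\,d,d\rangle^{1/2}\le-\langle\nabla F,d\rangle\) (Nesterov and Nemirovskii 1994, §2.3). Hence \(\langle\nabla^2\varphi\,d,d'\rangle\ge0\) for \(d,d'\in K\), and \(-\nabla\varphi\) reverses order. The proofs of this section then apply, with \(\nu\) in place of \(n\) as the degree of homogeneity. The resulting \(\Phi\) is twice continuously differentiable, and it is analytic if \(F\) is.

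**5. General domains and maximal monotonicity.** We return to arbitrary nonempty open convex sets \(U,V\subseteq R^n\) and ask when \(U\times V\) carries a product. We write \(\operatorname{rec}U\) for the recession cone of \(\operatorname{cl}U\), so that \(U+\operatorname{rec}U=U\).

Following Monteiro and Pang (1996), a monotone set \(\Gamma\subset R^{2n}\) is *maximal with respect to* \(U\times V\) if no monotone subset of \(U\times V\) properly contains \(\Gamma\cap(U\times V)\). Restrictions in which one factor is the whole space are classical (Fitzpatrick and Phelps 1995). Restrictions to a suitably chosen neighborhood of a point are studied by Khanh et al. (2023). Here both factors are prescribed.

LEMMA 5. *There is an analytic \(\alpha:U\to(0,1]\) such that \(\alpha^2\) is concave and \(\alpha\) tends to zero at every boundary point of \(U\). Any such function has the following properties:*

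(a) *\(\langle\nabla^2\alpha\,d,d\rangle\le-\langle\nabla\alpha,d\rangle^2/\alpha\) for all \(d\), and \(\nabla\alpha(x)\in(\operatorname{rec}U)^*\);*

(b) *\(|\nabla\alpha|\) tends to \(\infty\) at every boundary point of \(U\);*

(c) *if \(U\) contains the closed ball of radius \(\gamma\) about \(x'\), then \(\langle\nabla\alpha(x),x-x'\rangle\le1-\gamma|\nabla\alpha(x)|\).*

PROOF. If \(U=R^n\), take \(\alpha=1\). Otherwise, after factoring out the lineality space, we may assume that \(U\subset R^j\) contains no line. The closed cone generated by \(U\times\{1\}\) is then proper. Let \(\varphi\) be its characteristic function and \(\omega(x)=\varphi(x,1)^{-1/(j+1)}\). This function is concave and vanishes at the boundary, so we may take \(\alpha=\sqrt{\omega/(1+\omega)}\).

The inequality in (a) expresses the concavity of \(\alpha^2\). In particular \(\alpha\) is concave. Being positive, it is nondecreasing along recession directions, which completes (a). For (b), fix \(x'\in U\) and use

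\[
\alpha(x')^2\le\alpha(x)^2+2\alpha(x)\langle\nabla\alpha(x),x'-x\rangle .
\]

For (c), minimize the right side of \(0<\alpha(x'+d)\le1+\langle\nabla\alpha(x),x'+d-x\rangle\) over \(|d|\le\gamma\). □

LEMMA 6. *If \((\operatorname{rec}U)^*\subseteq\operatorname{rec}V\), then \(U\times V\) carries a regular product with weight set \(R^n\).*

PROOF. Let \(\alpha\) and \(\beta\) be given by Lemma 5 for \(U\) and \(V\), respectively. By hypothesis, \(\nabla\alpha(x)\in\operatorname{rec}V\). We claim that for each \((x,y)\in U\times V\) there is a unique \(\eta\in V\) with

\[
y=\eta+\beta(\eta)\nabla\alpha(x). \tag{16}
\]

Consider \(\tau-\beta(y-\tau\nabla\alpha(x))\) on the interval of \(\tau\ge0\) where it is defined. It is negative at \(0\) and has derivative at least \(1\). If the interval has a finite right endpoint, the function is positive near that endpoint. So it has exactly one root, and the claim follows. The vector \(\eta\) is analytic in \((x,y)\). Define

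\[
\Phi(x,y)=x+J(\eta),\qquad J(\eta)=\eta-\nabla\beta(\eta).
\]

The mapping \(J\) is a diffeomorphism of \(V\) onto \(R^n\). Its Jacobian is symmetric and at least \(I\), so only surjectivity needs proof. Extend \(\beta\) by zero to \(\operatorname{cl}V\), and minimize \(|\eta|^2/2-\beta(\eta)-\langle w,\eta\rangle\) there. A boundary point \(\bar\eta\) cannot be a minimizer, because \(\beta((1-\lambda)\bar\eta+\lambda\eta')\ge\sqrt\lambda\,\beta(\eta')\) for \(\eta'\in V\) and \(0<\lambda<1\). The minimizer therefore solves \(J(\eta)=w\).

It follows that \(\Phi^{-1}(w)\) is the graph, over all of \(U\), of the mapping \(x\mapsto y\) given by (16) with \(\eta=J^{-1}(w-x)\). Along this graph, \(dx=-(I-\nabla^2\beta)\,d\eta\). Put \(d\alpha=\langle\nabla\alpha,dx\rangle\) and \(d\beta=\langle\nabla\beta,d\eta\rangle\). Using Lemma 5(a) and \(\alpha\le1\), we get

\[
\begin{aligned}
\langle dx,dy\rangle&=-|d\eta|^2+\langle\nabla^2\beta\,d\eta,d\eta\rangle+d\alpha\,d\beta+\beta\langle\nabla^2\alpha\,dx,dx\rangle\\
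&\le-|d\eta|^2-\frac{(d\beta)^2}{\beta}+d\alpha\,d\beta-\beta\,(d\alpha)^2\ \le\ -|d\eta|^2 .
\end{aligned}
\]

This is negative unless \(dx=dy=0\), which gives regularity. Integration along segments of \(U\) gives (P1).

Consider sequences as in (P2), with weights \(w_k\). Choose \(\gamma>0\) so that the closed balls of radius \(\gamma\) about \(x_k'\) and \(y_k'\) lie in \(U\) and \(V\). By (16), the identity \(x_k=w_k-\eta_k+\nabla\beta(\eta_k)\), and Lemma 5(c),

\[
\begin{aligned}
\langle x_k-x_k',y_k-y_k'\rangle\le{}&\langle w_k-x_k'-\eta_k,\ \eta_k-y_k'\rangle+2\\
&-\gamma|\nabla\beta(\eta_k)|-\gamma\beta(\eta_k)|\nabla\alpha(x_k)| .
\end{aligned}
\]

The left side is bounded below. Hence \(\eta_k\), \(\nabla\beta(\eta_k)\) and \(\beta(\eta_k)\nabla\alpha(x_k)\) are bounded. By Lemma 5(b), a subsequence of \(\eta_k\) converges in \(V\). Along it, \(x_k=w_k-J(\eta_k)\) converges and \(\nabla\alpha(x_k)\) is bounded, so the limit of \(x_k\) lies in \(U\). By (16), \(y_k\) converges in \(V\). □

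LEMMA 7. *Let \(n\ge2\) and \((\operatorname{rec}U)^*\not\subseteq\operatorname{rec}V\). Then there is a continuous monotone \(f:R^n\to R^n\) whose graph meets \(U\times V\) in a nonempty disconnected set and is not maximal with respect to \(U\times V\).*

PROOF. Let \(N_U\) be the set of inner unit normals at those boundary points of \(U\) where the supporting hyperplane is unique, and define \(N_V\) likewise. A closed convex set with interior is the intersection of the supporting half-spaces at such points (Rockafellar 1970, Theorem 18.8). Hence \((\operatorname{rec}U)^*\) is the closed convex cone generated by \(N_U\), and \(\operatorname{rec}V\) is the dual cone of \(N_V\). The hypothesis therefore provides \(a\in N_U\) and \(c\in N_V\) with \(\langle a,c\rangle<0\).

Translate the two corresponding boundary points to the origin. Let \(P\) be the nonsingular matrix whose first row is \(a^T/|\langle a,c\rangle|\) and whose other rows form a basis of \(c^\perp\). The change of variables \((x,y)\mapsto(Px,P^{-T}y)\) preserves monotonicity. After it,

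\[
\bigcup_{\lambda>0}\lambda U=\{x:x_1>0\},\qquad\bigcup_{\lambda>0}\lambda V=\{y:y_1<0\},
\]

by uniqueness of the supporting hyperplanes. Both unions are increasing. Let \(e_1,e_2\) be the first two coordinate vectors. After a common dilation, we may assume that \(U\times V\) contains the three points

\[
\left(\tfrac14e_1\pm2e_2,\ -\tfrac12e_1\pm2e_2\right),\qquad(\hat x,\hat y)=(e_1+5e_2,\ -e_1+5e_2).
\]

Define

\[
f(x)=x-\psi(x)e_1,\qquad\psi(x)=\max\{0,\ 1-|x-2e_2|,\ 1-|x+2e_2|\}.
\]

Since \(\psi\) is 1-Lipschitz, \(f\) is monotone. If \(x\in U\) and \(y=f(x)\in V\), then \(0<x_1<\psi(x)\). So \(x\) lies in one of the two disjoint open unit balls about \(\pm2e_2\). The first two points above lie on the graph, so both balls occur and the intersection is disconnected.

Every point \((x,y)\) of the intersection satisfies \(0<x_1<1\), \(-1<y_1<0\), \(x_2<3\), and \(x_i=y_i\) for \(i\ge2\). Therefore

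\[
\langle\hat x-x,\hat y-y\rangle\ge-(1-x_1)(1+y_1)+(5-x_2)^2>0 .
\]

Since \(\hat y\ne f(\hat x)\), the graph is not maximal with respect to \(U\times V\). □

THEOREM 4. *Let \(n\ge2\), and let \(U,V\subseteq R^n\) be nonempty, open and convex. Let \(\Gamma\) range over the graphs of maximal monotone operators on \(R^n\) that meet \(U\times V\). The following statements are equivalent:*

(a) *\((\operatorname{rec}U)^*\subseteq\operatorname{rec}V\);*

(b) *\(U\times V\) carries a regular product with weight set \(R^n\);*

(c) *there are an open connected \(W\subseteq R^n\) and a continuous \(\Phi:U\times V\to W\) such that \((\Phi,H)\) maps \(D\) homeomorphically onto \(W\times H_{++}\) for every continuous \(H\) satisfying (A1)–(A3);*

(d) *every \(\Gamma\cap(U\times V)\) is homeomorphic to \(R^n\);*

(e) *every \(\Gamma\cap(U\times V)\) is connected;*

(f) *every \(\Gamma\) is maximal with respect to \(U\times V\).*

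PROOF. Lemma 6 gives (a) ⇒ (b), and Theorem 1 gives (b) ⇒ (c).

Write \(\Gamma\) as the zero set of a mapping of type (E3). Under (c), \(\Phi\) maps \(\Gamma\cap(U\times V)\) homeomorphically onto \(W\). This gives (c) ⇒ (e) and (b) ⇒ (d). Clearly (d) ⇒ (e).

For (b) ⇒ (f), we argue as in Theorem 6 of Monteiro and Pang (1996). Suppose that \((x,y)\in U\times V\) can be added to \(\Gamma\cap(U\times V)\) without destroying monotonicity. Some point of \(\Gamma\cap(U\times V)\) has weight \(\Phi(x,y)\), and by (P1) that point is \((x,y)\).

Finally, a continuous monotone mapping on \(R^n\) is maximal monotone. So Lemma 7 gives (e) ⇒ (a) and (f) ⇒ (a). □

For \(U=V=R^n\), the product of Lemma 6 is \(x+y\), the mapping in Minty's theorem. If \(U=\operatorname{int}K\) and \(V=\operatorname{int}L\) for proper cones \(K\) and \(L\), condition (a) reads \(K^*\subseteq L\). Thus, for \(n\ge2\), the dual cone in problem (1) is the smallest cone for which a homeomorphism theorem of this kind can hold.
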